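# Safe Bayesian Optimization at the Optimal Information Rate: Sample Complexity with a Sharp Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization tunes the parameters of a physical system while keeping every experiment within unknown constraints. For accuracy $\epsilon$, failure probability $\delta$ and information capacity $\gamma$, the best general guarantees require on the order of $\gamma(\gamma+\log(1/\delta))/\epsilon^2$ experiments. We give an algorithm for multiple constraints whose bound has leading term $(4+\xi)\sigma^2\Gamma\log(1/\delta)/\epsilon^2$, for any $\xi>0$. Here $\sigma$ is the noise level and $\Gamma$ is the information capacity at a resolution proportional to $\epsilon$. This term dominates once $\log(1/\delta)$ exceeds a polylogarithm of the problem size. A lower bound for general kernels shows that the constant 4 cannot be reduced. For the Gaussian kernel at high confidence, we obtain the minimax number of experiments up to a factor $1+o(1)$. It exceeds the cost of unconstrained optimization by a factor of order at least $\log(1/\epsilon)$.

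## 1 Introduction

When a controller is tuned on hardware, each trial takes time and a single bad trial can break the machine. Safe Bayesian optimization therefore starts from parameters that are known to be safe and moves on only when the data justify it. SafeOpt (Sui et al. 2015) and its multi-constraint extension SafeOpt-MC (Berkenkamp, Krause and Schoellig 2016) provably find a nearly optimal reachable parameter in this way.

This paper determines how many experiments the task requires. If a constraint has slack $\epsilon$, a safe algorithm can only visit points where its standard error is below about $\epsilon/\sqrt{2\log(1/\delta)}$. An experiment at such a point yields at most about $\epsilon^2/(4\sigma^2\log(1/\delta))$ nats. We prove that this rate is a real limit and that it can be sustained.

**Related work.** The bound of Berkenkamp et al. (2016) is proportional to three quantities: the size of the reachable set, the information capacity $\gamma_n$, and a confidence parameter $\beta_n$ of order $\gamma_n+\log(1/\delta)$. Prajapat et al. (2024, Theorem 1) removed the first. To our knowledge, the resulting order $\beta_n\gamma_n/\epsilon^2$ is the best published for general kernels. Bottero et al. (2024) and Hübotter et al. (2024) analyze other selection rules using confidence intervals of the same kind. The inflation of these intervals cannot be avoided under arbitrary adaptive designs (Lattimore 2023; Hu and Simchi-Levi 2026).

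Without constraints, one can avoid this inflation by fixing the design in advance (Vakili et al. 2021). Lower bounds for that problem are known for particular kernels (Cai and Scarlett 2021) and, with a logarithmic loss, for general kernels (Ma and Scarlett 2026). Results that hold up to logarithms leave the role of the kernel open when $\gamma_n$ is itself polylogarithmic, as it is for the Gaussian kernel. Exact constants as $\delta\to0$ are known in best-arm identification (Garivier and Kaufmann 2016).

Our estimator draws on adaptive data analysis. Protecting a holdout set by keeping its influence short to describe is due to Blum and Hardt (2015) and Dwork et al. (2015). Correcting answers by a mistake-driven learner appears in Gupta, Roth and Ullman (2012). Gribelyuk et al. (2026) use a hierarchy in which corrections become rarer toward the top, and Lemma 4 below is a linear instance of that idea. We also use the log-determinant argument of Srinivas et al. (2012), design duality in the manner of Kiefer and Wolfowitz (1960), and the change of measure of Lai and Robbins (1985).

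**Our contributions.** We prove the safety and optimality guarantees of SafeOpt-MC with a bound whose leading term is $(4+\xi)\sigma^2\Gamma\log(1/\delta)/\epsilon^2$. This term contains no size of the reachable set, no second factor of the information capacity and no further logarithm. Noise may be correlated across constraints. We then prove a lower bound with the same constant, valid for all randomized algorithms. Finally, we evaluate the bounds for standard kernels.

Sections 2 and 3 give the problem and the background. Section 4 contains the algorithm and the theorems, Section 5 applies them, and Section 6 concludes. All proofs are in Section 7.

## 2 Problem Statement

Let $\mathcal A\subset\mathbb R^d$ be a finite set of parameters. An unknown performance function $f$ is to be maximized subject to unknown constraints $g_i\ge0$, $i=1,\dots,q$, where $q\ge1$. Put $\mathcal I=\{0,\dots,q\}$, $h(a,0)=f(a)$ and $h(a,i)=g_i(a)$. The constraints are $L$-Lipschitz and hold on a known nonempty set $S_0$.

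An experiment at $a$ returns $h(a,\cdot)+\omega\in\mathbb R^{\mathcal I}$. The noise is drawn independently in each experiment, from a law that may depend on $a$. Each coordinate is centered and $\sigma$-sub-Gaussian, and for a known $\chi\ge1$,
$$\mathbb E\,e^{\langle u,\omega\rangle}\le e^{\chi\sigma^2\|u\|^2/2}\qquad\text{for all }u.$$
Independent coordinates, as analyzed by Berkenkamp et al., give $\chi=1$. By Hölder's inequality, $\chi=|\mathcal I|$ covers arbitrary dependence.

We keep their baseline. Define
$$R_\epsilon(S)=S\cup\bigcap_{i=1}^q\{a:\exists a'\in S,\ g_i(a')-\epsilon-L\|a-a'\|\ge0\}.$$
Let $\bar R_\epsilon(S_0)$ be the limit of iterating this monotone operator from $S_0$, and let $f^*_\epsilon$ be the maximum of $f$ on that set. With probability at least $1-\delta$, an algorithm must evaluate only feasible parameters and return $\hat a$ with $f(\hat a)\ge f_\epsilon^*-\epsilon$.

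## 3 Background

### 3.1 Kernel Models

Let $k(x,x')=\langle\phi_x,\phi_{x'}\rangle$ be a kernel on a finite set $\mathcal X$ of *sites*, with $\|\phi_x\|\le1$. We allow either of two models, with a known bound $B$.

* **Joint kernel.** Here $\mathcal X=\mathcal A\times\mathcal I$ and $h$ has RKHS norm at most $B$. This is the model of Berkenkamp et al.
* **Shared kernel.** Here $\mathcal X=\mathcal A$ and each $h(\cdot,i)$ has RKHS norm at most $B$.

In both models, each site belongs to one parameter. Each pair $(a,i)$ corresponds to one pair $(x,v)$ with $h(a,i)=\langle\theta_v,\phi_x\rangle$ and $\|\theta_v\|\le B$. The index $v$ takes a single value in the first model and equals $i$ in the second.

### 3.2 Information Capacity

The information capacity is $\gamma_n=\max_{x_1,\dots,x_n}\frac12\log\det(I+\sigma^{-2}\sum_t\phi_{x_t}\phi_{x_t}^\top)$. It is convenient to index this quantity by resolution. For $w\in[0,\infty)^{\mathcal X}$, put $M_w=\sum_xw_x\phi_x\phi_x^\top$ and define
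$$\Gamma(r)=\tfrac12\max_{w}\big[\log\det(I+r^{-2}M_w)-\|w\|_1\big].\tag{1}$$
This function is nonincreasing in $r$. With $C_1=8/\log(1+\sigma^{-2})$, Lemma 1 shows that
$$\Gamma(r)\le\gamma_n\qquad\text{whenever}\qquad n/\gamma_n\ge C_1/(4r^2).\tag{2}$$

### 3.3 SafeOpt-MC

Theorem 1 of Berkenkamp et al. (2016) meets the requirements of Section 2 after $n$ experiments, where $n$ is the smallest integer with
$$\frac{n}{\beta_n\gamma_{|\mathcal I|n}}\ge\frac{C_1(|\bar R_0(S_0)|+1)}{\epsilon^2},\qquad \beta_n^{1/2}=B+4\sigma\sqrt{\gamma_{(n-1)|\mathcal I|}+1+\log(1/\delta)}.$$

## 4 SafeOpt-HC (Holdout Chain)

Two obstacles stand between the existing analysis and the optimal rate.

(i) The safe set depends on past noise, which inflates the confidence intervals. We let the main data set influence decisions only through a chain of small auxiliary data sets.

(ii) An estimate that is too low can halt exploration. Excluding this at every step would quadruple the cost. We instead allow a few halts and repair them by brief periods of more precise measurement.

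### 4.1 The Algorithm

Fix $\eta\in(0,1/10]$ and set $r=\eta\epsilon/B$, $P=\lceil2\chi/\eta^2\rceil$ and $\zeta=\eta/(8P^3)$. Choose $A\ge1/\eta$ such that
$$\log(1+y)\le\zeta y+\zeta\log(1+Ay)\qquad(y\ge0).\tag{3}$$
Such an $A$ exists. The first term on the right suffices beyond some $y_0$, and on $[0,y_0]$ concavity shows that $\zeta\log(1+Ay_0)\ge y_0$ suffices.

Let $c=\eta/\sqrt A$ and $\Gamma_*=\Gamma(c\epsilon/B)$, and define
$$N=1+\Big\lfloor\frac{2\Gamma_*}{\eta(1-3\eta)}\Big\rfloor,\quad J=\lceil\log_2(4N|\mathcal I|)\rceil,\quad K=(P+1)N|\mathcal A||\mathcal I|,\quad\tau=\frac{\eta\epsilon}J,$$
$$\ell_0=\log(4JK),\quad \ell=\frac{\log(7K/\delta)}{1-5\eta},\quad m_0=\Big\lceil\frac{4\chi\sigma^2\ell_0}{\eta\tau^2}\Big\rceil,\quad m=m_0+\Big\lceil\frac{2\eta\sigma^2\ell}{(1-5\eta)^2\epsilon^2}\Big\rceil.$$

A *batch* at site $x$ consists of $J+1$ groups of experiments at the parameter of $x$. Groups $1,\dots,J$ have size $m_0$, which does not depend on $\delta$. Group $J+1$ has size $m$. If batch $t$ is run at $x_t$, we write $Y^j(t,x_t,v)$ for the average measurement of $\langle\theta_v,\phi_{x_t}\rangle$ in group $j$. After $t$ batches, let
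$$W_t=r^2I+\eta\sum_{u\le t}\phi_{x_u}\phi_{x_u}^\top,\qquad s_t(x)^2=\langle\phi_x,W_t^{-1}\phi_x\rangle.$$

The algorithm keeps correction vectors $b_1,\dots,b_J$, indexed like the $Y^j$ and initially zero. To *query* the value $h(a,i)$, which corresponds to $(x,v)$, it forms the regression weights
$$z(u,x_u,v)=\eta\langle\phi_x,W_t^{-1}\phi_{x_u}\rangle\qquad(u\le t),$$
with all other entries zero. For each level $j=1,\dots,J$, it then applies the following *correction* for as long as $|\langle z,Y^j-Y^{j+1}-b_j\rangle|>\tau$:
$$b_j\leftarrow b_j+\tau\,\operatorname{sign}\big(\langle z,Y^j-Y^{j+1}-b_j\rangle\big)\,z.\tag{4}$$
The answer to the query is $\hat h(a,i)=\langle z,Y^1-\sum_jb_j\rangle$.

**Algorithm 1: SafeOpt-HC.** All choices follow a fixed order, and $s$ denotes the current $s_t$.

1. Set $S=S_0$. Repeat steps 2 and 3 for $P$ rounds, keeping all data and corrections.
2. *Explore.* Mark every parameter as unprocessed. While some $a\in S$ is unprocessed:
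   * While a site $x$ of $a$ has $s(x)>1$, run a batch at $x$.
   * For $i=1,\dots,q$, query $h(a,i)$ and set $l^i(a)=\hat h(a,i)-(1-3\eta)\epsilon$. Mark $a$ as processed.
   * Add $a'$ to $S$ if, for every $i\ge1$, some processed $a''$ has $l^i(a'')\ge L\|a'-a''\|$.
3. *Refine.* While a site $x$ of a parameter in $S$ has $s(x)>1/P$, run a batch at $x$.
4. After the last round, query $f$ on $S$ and return a maximizer $\hat a$ of the answers.

### 4.2 Theoretical Results

**Theorem 1.** *For every $\xi>0$ there are $\eta,c,C>0$, depending only on $\xi$ and $\chi$, with the following property. Assume either model of Section 3.1, and let $0<\epsilon\le\sigma$ and $\delta\in(0,1)$. Put $\Gamma_*=\Gamma(c\epsilon/B)$ and $H=|\mathcal I|(\Gamma_*+2)$. Algorithm 1 stops after at most*
$$n^*(\epsilon,\delta)=\frac{\sigma^2\Gamma_*}{\epsilon^2}\Big[(4+\xi)\log\frac1\delta+C\log^3(H)\log(|\mathcal A|H)\Big]\tag{5}$$
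*experiments. With probability at least $1-\delta$, both of the following hold:*

1. Safety: *$g_i(a_n)\ge0$ for every experiment $n$ and every $i\ge1$.*
2. Optimality: *$\hat a$ is feasible and $f(\hat a)\ge f_\epsilon^*-\epsilon$.*

The main idea is that each exploration batch adds about $\eta/2$ nats and costs about $2\eta\sigma^2\log(1/\delta)/\epsilon^2$ experiments. The auxiliary groups contribute only to the second term of (5).

In the shared-kernel model with $\chi=1$, the leading term does not depend on the number of constraints. The condition $\epsilon\le\sigma$ can always be met by increasing $\sigma$.

The accuracy need not be known in advance if a change of constants is acceptable. Run the algorithm with $\epsilon_j=2^{-j}\sigma$ and $\delta_j=\delta/(j+2)^2$ for $j=0,1,\dots$, and recommend the latest output. By a union bound and a geometric sum, with probability $1-\delta$ this is safe forever and $\epsilon_j$-optimal from experiment $\frac43n^*(\epsilon_j,\delta_j)$ onward, for every $j$.

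For the converse, consider a shared kernel and independent $\mathcal N(0,\sigma^2)$ noise. Let $n_{\min}$ be the smallest number of experiments with which some algorithm, possibly randomized, meets the requirements of Section 2 on every admissible instance. Partition $\mathcal A$ into *blocks* between which $k$ vanishes. A single block is always allowed.

**Theorem 2.** *Let $\eta\in(0,1/10]$ and $\Gamma_0=\Gamma(4\epsilon/B)$. Suppose that:*

*(a) $B\|\phi_a-\phi_{a'}\|\le L\|a-a'\|$ for all $a,a'$;*

*(b) some $\bar g$ of norm at most $B/2$ satisfies $\epsilon\le\bar g\le(1+\eta)\epsilon$, and $\bar R_\epsilon(S_0)=\mathcal A$ when all constraints equal $\bar g$;*

*(c) $\log(1/\delta)>4\eta^{-2}\log(4|\mathcal C|)$ for some finite set $\mathcal C$ of functions of norm at most $B/2$ with the following property. Every function of norm at most $B/2$ supported on one block is within uniform distance $\eta\epsilon/\sqrt{1+2\Gamma_0}$ of a member of $\mathcal C$.*

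*Then*
$$n_{\min}\ge\Big(\frac{1-2\eta}{1+2\eta}\Big)^2\,\frac{4\sigma^2\log(1/\delta)}{\epsilon^2}\Big[\Gamma_0-\frac{|S_0|+1}2\log\Big(1+\frac{B^2}{\epsilon^2}\Big)\Big].$$

Condition (a) says that the Lipschitz bound follows from the norm bound. Condition (b) holds for small $\epsilon$ on fine grids of a cube whenever the RKHS approximates constants. Condition (c) holds for all small enough $\delta$.

### 4.3 Practical Implementation

The vector $z$ consists of the usual Gaussian process regression weights for noise variance $r^2/\eta$, and $r^2s_t^2$ is the corresponding posterior variance. No explicit features are needed. The value $\Gamma_*$ solves a concave program and affects the batch sizes only through logarithms. The constants $1/c$ and $C$ produced by our proof are large, so we claim no gain at small sample sizes.

## 5 Gaussian and Matérn Kernels

Consider the shared kernel $\exp(-\|a-a'\|_2^2/(2\rho^2))$ on $\mathcal A=\{0,1/G,\dots,1\}^d$, with $|S_0|=1$ and the Euclidean norm. Fix $d,\rho,q,\sigma,B$ and $L\ge B/\rho$. Let $\epsilon\to0$ with $G\epsilon\to\infty$ and $\log G=O(\log(1/\epsilon))$.

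**Corollary 1.** *(i) If $\log(1/\delta)/\log^{d+1}(1/\epsilon)\to\infty$, then*
$$n_{\min}=(1+o(1))\,\frac{2^{d+2}}{(d+1)!}\,\frac{\sigma^2}{\epsilon^2}\,\frac{\log^{d+1}(1/\epsilon)}{(\log\log(1/\epsilon))^{d}}\,\log\frac1\delta.\tag{6}$$

*(ii) In the same regime, unconstrained optimization needs only $O(n_{\min}/\log(1/\epsilon))$ experiments.*

*(iii) Take $\lceil1/\epsilon\rceil$ copies of the grid at mutual distance at least $2\rho$, with zero kernel between copies and one initial safe point in each. If $\log(1/\delta)\ge\log^{d+4}(1/\epsilon)$, then $n_{\min}$ is $\lceil1/\epsilon\rceil$ times the right side of (6).*

The constant in (6) does not depend on the lengthscale, the norm bound or the number of constraints. Part (iii) shows that Theorem 1 remains sharp when $\log(1/\delta)$ is only polylogarithmic in $\Gamma_*$. There, a bound of order $\beta_n\gamma_n/\epsilon^2$ is too large by a factor of at least $\epsilon^{-1+o(1)}$.

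**Corollary 2.** *For a shared Matérn kernel of smoothness $\nu$, any finite $\mathcal A\subset[0,1]^d$ and $\epsilon\le\min(B,\sigma)$,*
$$n^*=O\Big(\frac{\sigma^2}{\epsilon^2}\Big(\frac B\epsilon\Big)^{d/\nu}\Big[\log\frac1\delta+\log^4\frac{|\mathcal A||\mathcal I|B}{\epsilon}\Big]\Big).$$

The first term has exactly the order of the lower bound of Cai and Scarlett (2021) for unconstrained optimization on the cube.

## 6 Conclusion and Future Work

We identified the rate at which a safe optimizer can acquire information, including its constant. Three questions remain open.

* For fixed $\delta$, the second term of (5) dominates, and we do not know whether its factor $\log^3H$ is needed. If $|\mathcal A|$ is exponential in $\Gamma_*$, earlier bounds can be smaller.
* The two theorems evaluate $\Gamma$ at different multiples of $\epsilon$. This does not matter when $\Gamma$ varies slowly, but it leaves the constant for Matérn kernels undetermined.
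* Our proof uses independence between experiments, whereas the analysis of Prajapat et al. permits martingale noise.

## 7 Proofs

### 7.1 The Upper Bound

We begin with a dual description of $\Gamma$.

**Lemma 1.** *Suppose that $W-r^2I$ is positive semidefinite of finite rank and that $\langle\phi_x,W^{-1}\phi_x\rangle\le1$ for all $x$. Then $2\Gamma(r)\le\log\det(W/r^2)$. In particular, (2) holds.*

*Proof.* For every $w$,
$$\log\det(I+r^{-2}M_w)\le\log\det\frac{W+M_w}{r^2}\le\log\det\frac W{r^2}+\operatorname{tr}(W^{-1}M_w),$$
and the trace is at most $\|w\|_1$.

For (2), select a site of maximal posterior variance $n$ times. The selected variances are nonincreasing and sum to at most $C_1\gamma_n/4$ (Srinivas et al. 2012, Lemmas 5.3 and 5.4). All final variances are therefore at most $r^2$. Apply the first claim to $W=r^2(I+\sigma^{-2}\sum_t\phi_{x_t}\phi_{x_t}^\top)$. ∎

The next two lemmas hold whatever answers the queries receive.

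**Lemma 2.** *Algorithm 1 uses at most $2\Gamma_*/(\eta(1-3\eta))\le N$ batches and at most $K$ queries.*

*Proof.* Each round, and step 4, makes at most $|\mathcal A||\mathcal I|$ queries.

Consider the first $T$ exploration batches. Each had $s>1$, and omitting the refinement batches only increases $s$. The matrix determinant lemma and (1), with weight $\eta^2$ per batch, give
$$T\log(1+\eta)\le\log\det\Big(I+\frac{\eta}{r^2}\sum\phi\phi^\top\Big)\le2\Gamma(r\sqrt\eta)+\eta^2T.$$
Since $r\sqrt\eta\ge r/\sqrt A=c\epsilon/B$, we obtain $T\le2\Gamma_*/(\eta(1-2\eta))$.

Now consider the first $T$ batches of one refinement. Let $W$ be the matrix at its start, and let $M=\eta\sum\phi\phi^\top$ be the increment. Then
$$\log\det(I+W^{-1}M)\ge T\log(1+\eta/P^2)\ge\eta T/(2P^2).$$
All these sites had $s\le1$ at the start, so $\operatorname{tr}(W^{-1}M)\le\eta T$. Also,
$$\log\det(I+AW^{-1}M)\le\log\det(I+AM/r^2)\le2\Gamma_*+\eta T.$$
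Applying (3) to the eigenvalues of $W^{-1}M$ yields $\eta T/(2P^2)\le2\zeta\eta T+2\zeta\Gamma_*$. Hence $T\le\Gamma_*/P$.

All refinements together thus use at most $\Gamma_*$ batches. Adding the two counts proves the claim. ∎

For the analysis, draw in advance the experiments for every $t\le N$, every site and every group. This leaves the law of the run unchanged. Then $Y^1,\dots,Y^{J+1}$ are independent arrays with at most $K$ entries each and common mean $\mu(t,x,v)=\langle\theta_v,\phi_x\rangle$.

**Lemma 3.** *A query of $h(a,i)$ at site $x$ and time $t$ satisfies*
$$\|z\|^2\le\eta s_t(x)^2\le1,\qquad|\langle z,\mu\rangle-h(a,i)|\le\eta\epsilon.$$
*If $z_p$ is a query from round $p$ for each $p=1,\dots,P$, then $\|\sum_pz_p\|^2\le2\eta P$.*

*Proof.* Every query has $s_t(x)\le1$. Its bias is $-r^2\langle\phi_x,W_t^{-1}\theta_v\rangle$, which has magnitude at most $rBs_t(x)\le\eta\epsilon$.

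Extend $z$ to a vector $\tilde z$ by appending $\sqrt\eta\,rW_t^{-1}\phi_x$, in a separate copy of the feature space for each $v$. Extensions with different $v$ are orthogonal. For equal $v$ and $t\le t'$,
$$\langle\tilde z,\tilde z'\rangle=\eta\langle W_t^{-1}\phi_x,W_tW_{t'}^{-1}\phi_{x'}\rangle\le\eta\,s_{t'}(x)s_{t'}(x').$$
Taking $z=z'$ gives the bound on $\|z\|^2$. If $z$ comes from an earlier round than $z'$, refinement ensures that $s_{t'}(x)\le1/P$. Thus $\|\sum_pz_p\|^2\le\|\sum_p\tilde z_p\|^2\le\eta P+\eta P(P-1)/P$. ∎

We next show that the main data set $Y^{J+1}$ can select among only a few runs. A *record* is a finite list of triples (query number, level, sign). There are at most $(2JK)^p$ records of length $p$.

For $2\le j\le J+1$, the *$j$-replay* of a record is the following modified run. It executes the loops (4) at levels below $j-1$. At the remaining levels, it applies exactly the listed corrections, ignoring inapplicable entries. A $j$-replay depends only on the record and on $Y^1,\dots,Y^{j-1}$. By induction over the queries, the true record of corrections at levels $j-1,\dots,J$ reproduces the true run.

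**Lemma 4.** *All correction loops terminate. Except with probability $4Ke^{-\ell}$, the true run belongs to a family of at most $e^{5\eta\ell}$ replays that is determined by $Y^1,\dots,Y^J$.*

*Proof.* Let $D_j=Y^j-Y^{j+1}$. Since $\|z\|\le1$, each correction at level $j$ decreases $\|D_j-b_j\|^2$ by at least $\tau^2$. The loops therefore terminate. If level $j$ makes $T_j$ corrections, its final vector satisfies
$$T_j\tau^2\le2\langle b_j,D_j\rangle-\|b_j\|^2.\tag{7}$$
The centered vector $D_j$ is sub-Gaussian in every direction, with variance proxy $V=2\chi\sigma^2/m_0\le\eta\tau^2/(2\ell_0)$.

Except with probability $2Ke^{-\ell}$, every entry of $D_1$ has square at most $2V\ell$. The support of $b_1$ has at most $N|\mathcal I|$ entries, so (7) then gives
$$T_1\ell_0\le\eta N|\mathcal I|\ell.$$

For $2\le j\le J$, condition on $Y^1,\dots,Y^{j-1}$. Each record of length $p$ determines a final vector $b_j$ through its $j$-replay. As $D_j$ is independent of the conditioning, Markov's inequality gives
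$$\Pr\big(2\langle b_j,D_j\rangle-\|b_j\|^2>2V(p\ell_0+\ell)\big)\le e^{-p\ell_0-\ell}.$$
Summed over all records and levels, these probabilities total at most $2Je^{-\ell}\le2Ke^{-\ell}$. Outside these events, (7) applied to the true record gives
$$T_j\ell_0\le\eta\Big(\ell+\ell_0\sum_{i\ge j-1}T_i\Big).$$

Put $U=\ell_0\sum_{j=1}^J2^{j-J}T_j$. The preceding bounds and $2^J\ge4N|\mathcal I|$ imply
$$U\le\eta\ell/2+2\eta\ell+4\eta U.$$
Hence $T_J\ell_0\le U\le5\eta\ell$. The true run is therefore the $(J+1)$-replay of a record of length at most $p_0=\lfloor5\eta\ell/\ell_0\rfloor$. There are at most $(4JK)^{p_0}\le e^{5\eta\ell}$ such records. ∎

We can now treat the design as fixed.

*Proof of Theorem 1.* For a query $z$, write $Z=\langle z,Y^{J+1}-\mu\rangle$. In the true run, the loops (4) ensure that
$$|\hat h(a,i)-\langle z,Y^{J+1}\rangle|=\Big|\sum_j\langle z,D_j-b_j\rangle\Big|\le J\tau=\eta\epsilon.$$
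Together with Lemma 3, this gives
$$|\hat h(a,i)-h(a,i)-Z|\le2\eta\epsilon.\tag{8}$$

Condition on $Y^1,\dots,Y^J$ and fix a replay from Lemma 4. Its queries and answers are now deterministic. A query uses one output per batch, so $Z$ has variance proxy at most $\eta\sigma^2s_t(x)^2/m$. Except with probability $2Ke^{-\ell}$, every query of this replay satisfies
$$|Z|\le(1-5\eta)\epsilon\,s_t(x).\tag{9}$$

Call the replay *stalled* if every round contains a query with $\hat h(a,i)<h(a,i)-3\eta\epsilon$. In that case, let $Z_p$ belong to the first such query of round $p$. By Lemma 3, $\sum_pZ_p$ has variance proxy at most $2\eta P\chi\sigma^2/m\le P\chi\epsilon^2/\ell$. Except with probability $e^{-P\eta^2\ell/(2\chi)}\le e^{-\ell}$, we then have
$$\sum_pZ_p\ge-P\eta\epsilon.\tag{10}$$

Take a union bound over the replays and add the exceptional event of Lemma 4. The total probability is at most $7Ke^{-(1-5\eta)\ell}=\delta$. On the complement, the true run satisfies (9), and it satisfies (10) if it is stalled.

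*Safety.* Equations (8) and (9) give $l^i(a)\le g_i(a)$. By Lipschitz continuity, every parameter added to $S$ is feasible. All experiments and the output lie in $S$.

*Optimality.* If the true run were stalled, (8) would give $Z_p<-\eta\epsilon$ for every $p$, contradicting (10). Hence in some round, $l^i(a)\ge g_i(a)-\epsilon$ for all processed $a$ and all $i\ge1$. At the end of that round $R_\epsilon(S)=S$, so $\bar R_\epsilon(S_0)\subseteq S$ from then on. The answers in step 4 have error at most $2\eta\epsilon+\epsilon/P\le3\eta\epsilon$. Thus $f(\hat a)\ge f^*_\epsilon-6\eta\epsilon\ge f^*_\epsilon-\epsilon$.

*Cost.* Each batch uses $m+Jm_0$ experiments. By Lemma 2 and $\epsilon\le\sigma$, the total is at most
$$\frac{\sigma^2\Gamma_*}{\epsilon^2}\Big[\frac{4\log(1/\delta)}{(1-3\eta)(1-5\eta)^3}+O_{\eta,\chi}(J^3\ell_0)\Big].$$
Here $J=O_\eta(\log H)$ and $\ell_0=O_{\eta,\chi}(\log(|\mathcal A|H))$. Taking $\eta$ small enough gives (5). ∎

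### 7.2 The Lower Bound

We show that safety limits the growth of a determinant at each step, while optimality forces its final value to be large.

*Proof of Theorem 2.* Consider a valid algorithm with $n$ experiments, padding it with evaluations in $S_0$ if it stops early. Put
$$\Lambda=\log(1/\delta),\qquad w=\frac{\epsilon^2}{2\sigma^2\Lambda},\qquad r=\frac{2\epsilon}B,\qquad\kappa=\frac{1+2\eta}{1-2\eta}.$$
We may assume that $wn\le2\Gamma_0$, since otherwise the claim holds. Let $\mathbb P_0$ be the law of the run when $f=0$ and all constraints equal $\bar g$.

*Step 1: rare events.* Call $\Delta\in\mathcal C$ *hidden at time $t$* if $w\sum_{u\le t}\Delta(a_u)^2\le(1-\eta)^2\epsilon^2$. We define two kinds of events.

* For $\Delta$ with $|\Delta|\le\epsilon$ on $S_0$, let $E_\Delta$ be the event that, for some $t<n$, $\Delta$ is hidden at time $t$ and $\Delta(a_{t+1})>(1+\eta)\epsilon$. If $g_1$ is changed to $\bar g-\Delta$, this event is a safety violation.
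* Let $F_\Delta$ be the event that $\Delta$ is hidden at time $n$ and $\Delta(\hat a)<\max\Delta-\epsilon$. If $f$ is changed to $\Delta$, this event is a failure of optimality.

By (a) and (b), the changed instances are admissible. Each event therefore has probability at most $\delta$ under its changed instance.

Fix one event, and include the algorithm's random seed in the filtration. Let $T$ be the first time $t$ that witnesses the event, or $n$ if there is none. Under $\mathbb P_0$, the log-likelihood ratio against the changed instance at time $T$ is $Q_T+X_T$. Here $Q_T=\sum_{u\le T}\Delta(a_u)^2/(2\sigma^2)$, and $X$ is a martingale with conditionally Gaussian increments and predictable variation $2Q$. On the event, $Q_T\le(1-\eta)^2\Lambda$.

The part of the event with $X_T\le\eta(1-\eta)\Lambda$ has $\mathbb P_0$-probability at most $\delta e^{(1-\eta)\Lambda}=e^{-\eta\Lambda}$. For the other part, apply Markov's inequality to $\exp(yX_T-y^2Q_T)$ with $y=\eta/(2(1-\eta))$. This bounds its probability by $e^{-\eta^2\Lambda/4}$.

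All events together have probability at most $4|\mathcal C|e^{-\eta^2\Lambda/4}$, which is less than one by (c). Fix a run in which none of them occurs.

*Step 2: large uncertainty yields a hidden function.* Define
$$W_t=r^2I+4\sum_{a\in S_0}\phi_a\phi_a^\top+w\sum_{u\le t}\phi_{a_u}\phi_{a_u}^\top,\qquad \widehat W=W_n+4\phi_{\hat a}\phi_{\hat a}^\top.$$
Let $W$ be one of these matrices, and let $a$ have $s^2=\langle\phi_a,W^{-1}\phi_a\rangle>0$. The vector $\theta=(1-2\eta)\epsilon W^{-1}\phi_a/s$ satisfies $\langle\theta,W\theta\rangle=(1-2\eta)^2\epsilon^2$, so $\|\theta\|\le B/2$. Since $W$ respects the blocks, the function represented by $\theta$ is supported on the block of $a$.

Let $\Delta\in\mathcal C$ approximate this function as in (c). By the triangle inequality and $wn\le2\Gamma_0$, the function $\Delta$ is hidden at the corresponding time. Moreover,
$$\Delta(a)\ge((1-2\eta)s-\eta)\epsilon,\qquad|\Delta|\le\epsilon/2\ \text{ on }S_0.$$
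If $W=\widehat W$, then also $|\Delta(\hat a)|\le\epsilon/2$.

*Step 3: comparing determinants.* Since no $E_\Delta$ occurs, Step 2 gives $\langle\phi_{a_{t+1}},W_t^{-1}\phi_{a_{t+1}}\rangle\le\kappa^2$ for all $t<n$. Since no $F_\Delta$ occurs, it gives $\langle\phi_a,\widehat W^{-1}\phi_a\rangle\le4$ for all $a$. Lemma 1, applied to $4\widehat W$ at resolution $2r$, and the matrix determinant lemma yield
$$2\Gamma_0\le\log\det(\widehat W/r^2)\le nw\kappa^2+(|S_0|+1)\log(1+4/r^2).$$
Solving for $n$ proves the theorem. ∎

### 7.3 The Two Kernels

It remains to evaluate $\Gamma$. The order of growth in the next lemma agrees with the metric entropy of the Gaussian RKHS (Kühn 2011), but we also need the constant. Below, $C$ denotes constants that depend only on the kernel and the dimension.

**Lemma 5.** *For the Gaussian kernel of Section 5, put $\lambda=\log(1/r^2)$ and $D=\lambda/\log\lambda$. As $r\to0$, uniformly over $G\ge\lambda$,*
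$$2\Gamma(r)=(1+o(1))\,\lambda D^d/(d+1)!.$$

*Proof.* Use the features $\phi_a(\alpha)=e^{-\|a\|^2/(2\rho^2)}(a/\rho)^\alpha/\sqrt{\alpha!}$, indexed by $\alpha\in\mathbb N_0^d$. We have $\log\alpha!=|\alpha|\log|\alpha|+O(|\alpha|)$. This equals $\lambda|\alpha|/D+o(\lambda)$ uniformly over $|\alpha|\le2D$. A Riemann sum gives
$$\sum_\alpha(1-|\alpha|/D)_+=(1+o(1))D^d/(d+1)!.\tag{11}$$

For the upper bound, let $W$ be diagonal with entries $\max\{r^2,2^{d+|\alpha|}\rho^{-2|\alpha|}/\alpha!\}$. Then $\langle\phi_a,W^{-1}\phi_a\rangle\le\sum_\alpha2^{-d-|\alpha|}=1$. Lemma 1 gives
$$2\Gamma(r)\le\sum_\alpha\big(\lambda-\log\alpha!+C(1+|\alpha|)\big)_+.$$
For large $\lambda$, the terms with $|\alpha|>2D$ vanish, and (11) applies.

For the lower bound, let $n=\lfloor D\rfloor$. Choose $n+1$ equally spaced grid values with spacing at least $1/(2n)$, and put weight one on each point of their $d$-fold product. The absolute coefficients of the $j$th univariate Lagrange polynomial sum to at most
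$$\frac{(4n)^n}{j!\,(n-j)!}\le(8e)^n.$$
Hence, for any polynomial of degree at most $n$, the Euclidean norm of its coefficients is at most $e^{Cn}$ times that of its values at these points. The principal submatrix of $M_w$ indexed by $|\alpha|\le n$ therefore dominates $e^{-Cn}\operatorname{diag}(1/\alpha!)$. By (1),
$$2\Gamma(r)\ge\sum_{|\alpha|\le n}(\lambda-\log\alpha!-Cn)-(n+1)^d,$$
and (11) applies again. ∎

*Proof of Corollary 1.* (i) By Lemma 5, for every fixed $c>0$,
$$\Gamma(c\epsilon)=(1+o(1))\frac{2^d}{(d+1)!}\,\frac{\log^{d+1}(1/\epsilon)}{(\log\log(1/\epsilon))^d}.$$
The second term of (5) is negligible, so Theorem 1 with arbitrary $\xi>0$ gives the upper bound.

We now check the conditions of Theorem 2 for fixed $\eta$.

* Condition (a) follows from $\|\phi_a-\phi_{a'}\|\le\|a-a'\|/\rho$.
* By Weierstrass approximation, the RKHS contains a fixed $\psi$ with $1+\eta/2\le\psi\le1+\eta$ on the cube. For small $\epsilon$, the function $\bar g=\epsilon\psi$ has norm at most $B/2$, and $L/G\le\eta\epsilon/2$. This gives (b).
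* Take $D$ from Lemma 5 with $r=\epsilon$. The features of degree $j$ have total squared norm at most $(d/\rho^2)^j/j!$. For small $\epsilon$, discarding all degrees above $3D$ changes each feature vector by at most $\epsilon^2$ and leaves dimension $p=O(D^d)$. An $\epsilon^2$-net of the remaining ball gives a set $\mathcal C$ with $\log|\mathcal C|=O(\log^{d+1}(1/\epsilon))$. This gives (c).

The term subtracted in Theorem 2 is $o(\Gamma_0)$. Letting $\eta\to0$ proves (6).

(ii) Use the same truncated features, and let $p$ be the dimension of their span. The Kiefer–Wolfowitz theorem provides a distribution $\pi$ on at most $p^2$ points with $\langle\phi_a,M_\pi^{-1}\phi_a\rangle\le p$ for all $a$. Evaluate each point $\lceil n\pi_a\rceil$ times, where
$$n=\lceil32p\sigma^2\epsilon^{-2}\log(2|\mathcal A|/\delta)\rceil.$$
For small $\epsilon$, this takes at most $2n$ experiments. Each least-squares prediction has weights of squared norm at most $p/n$, so its bias is at most $(1+\sqrt{2p})B\epsilon^2\le\epsilon/4$. With probability $1-\delta$, all noise terms are at most $\epsilon/4$. The maximizer of the predictions is then $\epsilon$-optimal, and $n=O(n_{\min}/\log(1/\epsilon))$.

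(iii) Let $b=\lceil1/\epsilon\rceil$. Definition (1) is additive over blocks, so $\Gamma$ is multiplied by $b$. The second term in the bracket of (5) is $O(\log^4(1/\epsilon))$, which is again negligible.

The separation of the copies preserves (a). The function $\bar g$ now has norm $O(\sqrt b\,\epsilon)$, which preserves (b). The union of the $b$ nets satisfies (c), since $\epsilon^2=o(\epsilon/\sqrt{1+2\Gamma_0})$ and $\log|\mathcal C|$ grows by only $\log b$. The subtracted term is still $o(\Gamma_0)$. ∎

*Proof of Corollary 2.* Let $\mathcal V_j$ be the span of the features on the grid of spacing $2^{-j}$ in the cube, and put $\mathcal V_{-1}=\{0\}$. The power function bound for Matérn kernels states that $\operatorname{dist}(\phi_a,\mathcal V_j)\le C2^{-j\nu}$ throughout the cube (Wu and Schaback 1993). Choose $C'\ge1$ such that $C'4^{-j\nu}$ bounds both this squared distance and the squared norm of the component of $\phi_a$ in $\mathcal V_j\ominus\mathcal V_{j-1}$.

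For $r\le1$, let $j_0$ be the smallest index with $C'4^{-j_0\nu}\le r^2/2$. Let $W$ act as $r^22^{j_0-j+1}4^{(j_0-j)\nu}$ on $\mathcal V_j\ominus\mathcal V_{j-1}$ for $0\le j\le j_0$, and as $r^2$ on the orthogonal complement. Then
$$\langle\phi_a,W^{-1}\phi_a\rangle\le\tfrac12+\sum_{j\le j_0}2^{j-j_0-2}\le1.$$
Lemma 1 gives
$$\Gamma(r)\le C\sum_{j\le j_0}2^{jd}(j_0-j+1)=O(2^{j_0d})=O(r^{-d/\nu}).$$
Substituting this into (5) completes the proof. ∎
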